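# On the global optimum of multivariate randomized classification trees: exact sparse rounding, polynomial-time decomposition and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate randomized classification trees are trained by minimizing a nonconvex function, and the available methods guarantee at best a stationary point. We show that, for every fixed steepness $\gamma$ of the logistic splits and every fixed number of classes, the global optimum of the $l_0$-regularized problem can be matched in polynomial time. Given any $N$ samples, a randomized decomposition method returns a deterministic multivariate tree of the same depth $D$ whose objective value is at most $1+\varepsilon$ times that of the best randomized tree. It uses $N(2^D/\varepsilon)^{O(\kappa)}$ operations, whatever the number of features, where $\kappa=O(\gamma^2)$ for binary inputs and $\kappa=e^{O(\gamma)}$ for real inputs. The method rests on a rounding theorem: every randomized tree is exactly a mixture of sparse deterministic trees, whose splits come from small pools that can be drawn without knowing the tree. Under the randomized Exponential Time Hypothesis, exponents $\gamma^{2-o(1)}$ and $e^{\Omega(\gamma)}$ are necessary. The same guarantee is NP-hard to achieve if the output must be a randomized tree of steepness $\gamma$.

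*Keywords:* randomized classification trees, global optimization, randomized rounding, sparsity, decomposition methods

## 1. Introduction

Optimal decision trees aim to improve on greedy ones by choosing all the splits together. The underlying problem is NP-hard [1], and it is particularly demanding when the splits are hyperplanes.

For deterministic trees, a mixed-integer formulation with multivariate splits is given in [2]. In [3] optimal univariate trees are built by dynamic programming, and in [4] exact algorithms are studied for hyperplane and hypersurface splits. None of these approaches has a running time bound that is polynomial in both the number of features and the size of the tree.

In [5, 6] Blanquero et al. replace each hard split by a logistic routing probability of fixed steepness $\gamma$. The resulting Multivariate Randomized Classification Trees (MRCTs) can be trained by continuous optimization. In [7] Amaldi, Consolo and Manno introduce concave approximations of the $l_0$ "norm" for local and global sparsity, bound the VC dimension, and propose a node-based decomposition scheme. Decomposition is developed further for regression trees in [8]. The convergence results in these works concern stationary points, and they do not bound the distance from the global optimum.

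Global guarantees are known for a single split. In [9, 10] a halfspace is computed whose error competes with the best margin error, in time exponential in the inverse squared margin, and nearly matching lower bounds are proved in [10]. In [11] a kernel predictor competes with the best sigmoid of bounded norm. These results do not directly give a polynomial method for trees. Approximation errors accumulate along a path, so the list of candidate splits at each node must grow with the depth. Searching over all paths then takes time superpolynomial in the number of nodes.

In this work, we remove the approximation error altogether. We show that a logistic split is simulated *exactly* by one random hyperplane on a few randomly drawn features. This has three consequences.

- Every MRCT can be rounded to a deterministic tree of the same depth with no increase in the expected regularized objective. When the number of features is large enough, the concave penalties of [7] already pay for the true $l_0$ penalties of the rounded tree (Theorem 1).
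- A deterministic tree whose objective value is at most $1+\varepsilon$ times the global MRCT optimum can be found in time polynomial in the number of nodes and in $1/\varepsilon$, on every training set (Theorem 2).
- The exponent is quadratic in $\gamma$ for binary inputs and exponential in $\gamma$ for real inputs. Under a standard complexity hypothesis, we prove that both growth rates are essentially necessary (Propositions 4 and 5).

To the best of our knowledge, this is the first polynomial-time method with a guarantee relative to the global optimum of these formulations. Its output is deterministic, and Proposition 3 shows that one cannot instead require an MRCT of the same steepness.

Section 2 recalls the model. Section 3 proves the rounding theorem, and Section 4 presents the decomposition method. The lower bounds are in Section 5, and Section 6 discusses limitations and open questions.

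## 2. Optimal randomized classification trees

Let $(\mathbf x_i,y_i)$, $1\le i\le N$, be a training set with $y_i\in\{1,\dots,K\}$ and, as in [6], $\mathbf x_i\in[0,1]^p$. The inputs are *binary* if they lie in $\{0,1\}^p$. Assigning class $k$ to sample $i$ costs $w_{ik}\ge0$.

All trees are maximal binary trees of depth $D\ge1$, with $2^D\ge K$. The branch nodes $\tau_B$ lie on levels $1,\dots,D$. Each leaf $t\in\tau_L$ has a label $k(t)$, and each class must label at least one leaf. Fractional labels do not change the optimal value [6, Theorem 1].

Fix $\gamma\ge1$. At $t\in\tau_B$, an MRCT sends $\mathbf x$ to the left with probability

$$
F_\gamma\Big(\frac1p\sum_{j=1}^p a_{jt}x_j-\mu_t\Big),\qquad 
F_\gamma(v)=\frac1{1+e^{-\gamma v}}=\frac{1+\tanh(\gamma v/2)}2, \tag{1}
$$

where $a_{jt},\mu_t\in[-1,1]$. The probability $P_t(\mathbf x)$ of reaching a leaf $t$ is the product of the branch probabilities along its path. With $\beta_j=\max_t|a_{jt}|$ and $\lambda^L,\lambda^G\ge0$, the objective function of [7] is

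$$
O_\alpha(T)=\sum_{i=1}^N\sum_{t\in\tau_L}P_t(\mathbf x_i)\,w_{i,k(t)}
+\lambda^L\sum_{j=1}^p\sum_{t\in\tau_B}\phi_\alpha(|a_{jt}|)
+\lambda^G\sum_{j=1}^p\phi_\alpha(\beta_j). \tag{2}
$$

Here $\phi_\alpha(v)=1-e^{-\alpha v}$ is the concave approximation of the step function from [12]. We also allow $\alpha=\infty$, with $\phi_\infty(v)=\mathbb 1[v>0]$, which gives the exact $l_0$ penalties. The global minimum of (2) is denoted by $\mathrm{OPT}_\alpha$.

A *deterministic tree* $\hat T$ sends $\mathbf x$ to the left at $t$ if and only if $\sum_j\hat a_{jt}x_j>\hat\mu_t$. Its objective value $O(\hat T)$ is its misclassification cost, plus $\lambda^L$ times the number of nonzero $\hat a_{jt}$, plus $\lambda^G$ times the number of features that it uses. Thus deterministic trees are always charged the true $l_0$ penalties.

## 3. Exact sparse rounding of randomized classification trees

Sampling features is a classical way to sparsify a linear classifier approximately (see e.g. [13]). Exact simulation of a function of an unknown mean is the Bernoulli factory problem [14], and in [15] analytic functions are simulated with a number of samples that has exponential tails. A general factory, however, would replace a branch node by a whole subtree. To preserve the depth, we need a factory that performs a single linear test.

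Let $\operatorname{sgn}(v)=1$ for $v>0$ and $\operatorname{sgn}(v)=-1$ otherwise. A *threshold rule* is a random triple $(n,\boldsymbol\omega,b)$ with $n\ge0$ an integer, $\boldsymbol\omega\in\mathbb R^n$ and $b\in\mathbb R$. It has *size* $\kappa$ if $\mathbb E\,e^{n/\kappa}\le e$, which implies $\mathbb E\,n\le\kappa$. It is *exact on* $\mathcal Y\subseteq[-1,1]$ if

$$
\mathbb E\,\operatorname{sgn}\Big(\sum_{l=1}^n\omega_lY_l-b\Big)=\tanh(\gamma u),\qquad u=\mathbb E\,Y_1, \tag{3}
$$

for every i.i.d. sequence $Y_1,Y_2,\ldots$ with values in $\mathcal Y$ that is independent of the rule. We call the $Y_l$ *votes*. The rule with $n=0$ and $b$ uniform on $\{-1,1\}$ is called a *coin*.

### 3.1. Binary votes

For binary votes, the logistic function is a mixture of majorities. This is a discrete analogue of the representation of the logistic law as a Gaussian scale mixture [16].

**Proposition 1.** *There is a threshold rule of size $8\gamma^2$ that is exact on $\{-1,1\}$. It either tosses a coin or takes the majority of an odd number of votes.*

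*Proof.* Let $m_j(u)$ be the expected majority of $2j+1$ votes. The function $m_j$ is odd and $m_j(1)=1$. Its derivative is $2j+1$ times the probability that $2j$ votes are tied, so it is proportional to $(1-u^2)^j$. Hence

$$
m_j(u)=\frac1{I_j}\int_0^u(1-v^2)^j\,dv,\qquad I_j=\int_0^1(1-v^2)^j\,dv .
$$

Put $\vartheta_r=(r-\frac12)\pi$, so that $\cosh v=\prod_{r\ge1}(1+v^2/\vartheta_r^2)$. Consider

$$
G(y)=\prod_{r\ge1}\Big(1+\frac{\gamma^2(1-y)}{\vartheta_r^2}\Big)^{-2}=\sum_{j\ge0}g_jy^j,\qquad |y|<1+\frac{\vartheta_1^2}{\gamma^2}.
$$

Each factor is the square of a geometric series with positive coefficients, so $g_j\ge0$. Moreover, $G(1-v^2)=\cosh^{-2}(\gamma v)$. With $\pi_j=\gamma g_jI_j$, termwise integration gives

$$
\sum_{j\ge0}\pi_jm_j(u)=\int_0^u\frac{\gamma\,dv}{\cosh^2(\gamma v)}=\tanh(\gamma u).
$$

In particular, $\sum_j\pi_j=\tanh\gamma<1$. Take the majority of $2j+1$ votes with probability $\pi_j$, and toss a coin with the remaining probability. This rule satisfies (3).

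To bound its size, let $z=1+\gamma^{-2}$. For $0\le v\le1$ we have $\gamma^2(1-z(1-v^2))\ge\gamma^2v^2-1$, and

$$
1+\frac{\gamma^2v^2-1}{\vartheta_r^2}\ge\Big(1-\frac1{\vartheta_r^2}\Big)\Big(1+\frac{\gamma^2v^2}{\vartheta_r^2}\Big).
$$

Since $\prod_r(1-\vartheta_r^{-2})=\cos1$, it follows that

$$
\sum_j\pi_jz^j=\gamma\int_0^1G\big(z(1-v^2)\big)\,dv\le\frac{\tanh\gamma}{\cos^21}<3.5 .
$$

As $z\ge e^{1/(2\gamma^2)}$, we obtain $\mathbb E\,e^{n/(4\gamma^2)}\le1+3.5\,e^{1/4}<e^2$. Jensen's inequality gives $\mathbb E\,e^{n/(8\gamma^2)}\le e$. ∎

### 3.2. Real votes

The law of a real vote is not determined by its mean, and the rule must cancel the effect of all the higher moments. We use a signed correction, whose mass fits in the probability $1-\tanh\gamma$ that was spent on a coin above. The passage from Fourier representations to threshold tests follows Barron [17].

**Proposition 2.** *There is a threshold rule of size $O(\gamma^6e^{4\gamma})$ that is exact on $[-1,1]$.*

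*Proof.* Extend the function $y\mapsto y$ from $[-1,1]$ to a smooth function of period 4. Its Fourier series gives

$$
y=\sum_{m\in\mathbb Z}c_me^{\mathrm i\pi my/2}\quad(|y|\le1),\qquad 
1\le A:=\sum_m|c_m|\Big(1+\frac{\pi|m|}2\Big)<\infty. \tag{4}
$$

Let $S=C_0\gamma^3e^{2\gamma}$, where $C_0$ is a large absolute constant. Put $z=1+S^{-2}$ and $\eta=2A^2\gamma^2/S$. We may assume that $S\ge4$ and $\eta\le1/4$.

*Step 1: representations.* Let $\Phi$ be a complex-valued function of the law of $Y_1$. A *representation* of $\Phi$ is a complex measure $\mathfrak m$ on the disjoint union of the spaces $\mathbb R^n$, $n\ge0$, such that

$$
\Phi=\int\mathbb E\,e^{\mathrm i\sum_{l\le n}\omega_lY_l}\,d\mathfrak m(\boldsymbol\omega)
$$

for every law on $[-1,1]$. Its *cost* is $\int z^n(1+\|\boldsymbol\omega\|_1)\,d|\mathfrak m|$.

Costs are subadditive under sums and integrals. They are also submultiplicative: since the votes are i.i.d., a product is represented by concatenating the vectors $\boldsymbol\omega$. The constant 1 has cost 1. Raising (4) to the power $r$ gives a representation of $\mathbb E\,Y_1^r$ with $n=1$ and cost at most $zA^r$.

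*Step 2: exponentials of the mean.* Let $\xi,\nu>0$ with $A\xi\le\nu$. Let $M$ be a Poisson variable of mean $\nu$, independent of the votes, and define

$$
\Pi_{\nu,\xi}=\mathbb E\exp\Big(\frac{\mathrm i\xi}\nu\sum_{l\le M}Y_l\Big),\qquad 
Q_{\nu,\xi}=\nu\sum_{r\ge2}\frac{(\mathrm i\xi/\nu)^r}{r!}\,\mathbb E\,Y_1^r .
$$

The Poisson generating function gives $\Pi_{\nu,\xi}=\exp(\mathrm i\xi u+Q_{\nu,\xi})$. Therefore

$$
e^{\mathrm i\xi u}=\Pi_{\nu,\xi}\,e^{-Q_{\nu,\xi}}. \tag{5}
$$

For all $\xi,\nu>0$, the definition of $\Pi_{\nu,\xi}$ is itself a representation, of cost

$$
\mathbb E\big[z^M(1+\xi M/\nu)\big]=e^{\nu/S^2}(1+z\xi)\le e^{\nu/S^2}(1+2\xi).
$$

By Step 1, $Q_{\nu,\xi}$ has cost at most $z\nu\sum_{r\ge2}(A\xi/\nu)^r/r!\le2A^2\xi^2/\nu$.

For $s>0$, take $\xi=\gamma s$ and $\nu=S\max(S,s)$. Then $A\xi\le\nu$, and $Q_{\nu,\xi}$ has cost at most $\eta s$. Expanding the exponential shows that $e^{-Q_{\nu,\xi}}-1$ has cost at most $e^{\eta s}-1$.

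From now on let $M$ have mean $S^2$. Put

$$
Z=S^{-2}\sum_{l\le M}Y_l,\qquad \Delta_s=e^{\mathrm i\gamma su}-\mathbb E\,e^{\mathrm i\gamma sZ}.
$$

If $s\le S$, then $\Delta_s=\Pi_{\nu,\xi}(e^{-Q_{\nu,\xi}}-1)$, which has cost at most $e(1+2\gamma s)(e^{\eta s}-1)$. If $s>S$, we represent the two terms of $\Delta_s$ separately, using (5) for the first. The cost is at most

$$
(1+2\gamma s)\big(e^{s/S+\eta s}+e\big)\le2(1+2\gamma s)e^{s/2},
$$

and in this case $\eta s\ge2$. So, for every $s>0$, $\Delta_s$ has cost at most $3\eta s(1+2\gamma s)e^{s/2}$.

*Step 3: the correction is small.* We use the classical identity

$$
\tanh v=\int_0^\infty\frac{\sin(sv)}{\sinh(\pi s/2)}\,ds .
$$

Together with Fubini's theorem, it yields

$$
\tanh(\gamma u)=\mathbb E\tanh(\gamma Z)+\operatorname{Im}\int_0^\infty\frac{\Delta_s\,ds}{\sinh(\pi s/2)}. \tag{6}
$$

The representations in Step 2 depend measurably on $s$. Hence the last integral has a representation $\mathfrak m$ of cost at most

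$$
3\eta\int_0^\infty\frac{s(1+2\gamma s)e^{s/2}}{\sinh(\pi s/2)}\,ds=O(\gamma^3/S).
$$

We choose $C_0$ so that this cost is at most $e^{-2\gamma}\le1-\tanh\gamma$.

*Step 4: threshold tests.* For a continuously differentiable function $g$ and $|v|\le W$,

$$
g(v)=\frac{g(W)+g(-W)}2+\frac12\int_{-W}^Wg'(b)\operatorname{sgn}(v-b)\,db. \tag{7}
$$

Given $M$, apply (7) to $g(v)=\tanh(\gamma v)$, with $v=Z$ and $W=M/S^2$. The constant term vanishes. Thus the first term of (6) is a positive combination of threshold tests, of total mass $\mathbb E\tanh(\gamma M/S^2)$. By concavity, this mass is at most $\tanh\gamma$.

Write $d\mathfrak m=e^{\mathrm i\varphi}d|\mathfrak m|$. The second term of (6) equals $\int\mathbb E\sin(\sum_l\omega_lY_l+\varphi)\,d|\mathfrak m|$. Apply (7) to $g(v)=\sin(v+\varphi)$ with $W=\|\boldsymbol\omega\|_1$, regarding the constant 1 as a test with $n=0$. This gives a signed combination of tests whose total absolute mass, even when weighted by $z^n$, is at most the cost of $\mathfrak m$.

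A negative coefficient is made positive by replacing $(\boldsymbol\omega,b)$ with $(-\boldsymbol\omega,-b)$. Ties do not matter, because $b$ has a density in every nonconstant test. The total mass is now at most 1, and a coin takes the rest. By (6), the resulting rule satisfies (3).

Finally, $\mathbb E\,z^n\le\mathbb E\,z^M+2=e+2<e^2$ and $z\ge e^{1/(2S^2)}$. By Jensen's inequality the rule has size $4S^2$. ∎

### 3.3. Local and global sparsity

From now on we use the rule of Proposition 1 for binary inputs and that of Proposition 2 for real inputs, and $\kappa$ denotes its size. Put $x_0=1$ and $a_{0t}=-\mu_t$.

Independently for each level $d$, we draw a *pool* of splits as follows. First draw $(n_d,\boldsymbol\omega,b)$ from the rule. Then, independently for each $l\le n_d$, draw a uniform sign $\sigma_l$ and an independent index $J_l$. The index equals $0$ with probability $1/2$ and equals each $j\in\{1,\dots,p\}$ with probability $1/(2p)$. The pool consists of the hyperplane splits

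$$
\sum_{l=1}^{n_d}\omega_l\sigma_l\,(1-2\theta_lx_{J_l})>b,\qquad \boldsymbol\theta\in\{0,1\}^{n_d}. \tag{8}
$$

It has at most $2^{n_d}$ elements, and together they involve at most $n_d$ features. Its distribution depends neither on the training samples nor on any MRCT.

**Theorem 1.** *For every MRCT $T$ there is a random deterministic tree $\hat T$, with the same depth and leaf labels, whose splits on each level belong to the pool of that level and such that:*

1. *every input $\mathbf x$ reaches every leaf $t$ of $\hat T$ with probability exactly $P_t(\mathbf x)$;*
2. *feature $j$ is used at node $t$ with probability at most $\phi_{\kappa/p}(|a_{jt}|)$;*
3. *feature $j$ is used somewhere in $\hat T$ with probability at most $\phi_{\kappa D/p}(\beta_j)$.*

*Consequently, $\mathbb E\,O(\hat T)\le O_\alpha(T)$ for every $\alpha\in[\kappa D/p,\infty]$.*

*Proof.* On each level $d$, draw further independent variables $U_1,\dots,U_{n_d}$, uniform on $[0,1]$ and shared by all the nodes of that level. At node $t$, use the split (8) with

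$$
\theta_l=\mathbb 1\big[U_l<-\sigma_la_{J_lt}\big].
$$

Fix $\mathbf x$ and $t$. The votes $Y_l=\sigma_l(1-2\theta_lx_{J_l})$ are i.i.d. They lie in $[-1,1]$, and in $\{-1,1\}$ if $\mathbf x$ is binary. Averaging over $\sigma_l$ and $U_l$ gives

$$
\mathbb E[Y_l\mid J_l=j]=x_j\max(a_{jt},0)-x_j\max(-a_{jt},0)=a_{jt}x_j .
$$

Hence $\mathbb E\,Y_l=\frac12\big(\frac1p\sum_{j\ge1}a_{jt}x_j-\mu_t\big)$. By (3), the split sends $\mathbf x$ to the left with exactly the probability (1). The nodes of a path lie on different levels, and the levels are independent. This proves the first statement.

Feature $j$ can be used at $t$ only if some $l\le n_d$ satisfies $J_l=j$ and $U_l<|a_{jt}|$. Given $n_d$, these events are independent, each of probability $\delta=|a_{jt}|/(2p)\le1/2$. By Jensen's inequality, none of them occurs with probability

$$
\mathbb E(1-\delta)^{n_d}\ge(1-\delta)^\kappa\ge e^{-2\delta\kappa}=e^{-\kappa|a_{jt}|/p}.
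$$

This proves the second statement.

Feature $j$ can be used somewhere only if, on some level, some $l$ satisfies $J_l=j$ and $U_l<\beta_j$. The same computation, with $\mathbb E\sum_dn_d\le\kappa D$, proves the third statement. The last claim follows by linearity, since $\phi_\alpha$ is nondecreasing in $\alpha$. ∎

The theorem gives the concave penalty of [7] a probabilistic meaning: $1-e^{-\alpha|a|}$ bounds the probability that a coefficient survives the rounding. For the exact $l_0$ penalties, the condition on $\alpha$ always holds.

## 4. A decomposition method with a global guarantee

### 4.1. The method

Since the pools do not depend on the unknown optimal MRCT, we can draw them first and then optimize over all the trees that they generate. This follows the exhaustive sampling idea of [18], and random sparse hyperplanes also serve as candidate splits in [19]. Once the set of allowed features is fixed, the problem decomposes along the tree as in [3].

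Let $0<\varepsilon\le1$ and $B=\kappa\,(D+\ln(4/\varepsilon))$.

> **Algorithm P-DEC (Pool Decomposition).** Repeat the following steps $\lceil8/\varepsilon\rceil$ times, and return the best tree found.
>
> 1. Draw the pools of the $D$ levels. If $\sum_dn_d>B$, abandon this trial.
> 2. For each subset $\mathcal G$ of the features drawn, keep only the splits whose features all lie in $\mathcal G$.
> 3. For each such $\mathcal G$, compute by recursion (9) a tree on these splits that minimizes the misclassification cost plus the local penalty.

For a set $I$ of samples and a set $C$ of classes, let $V(d,I,C)$ be the least cost of a subtree rooted on level $d$ that receives $I$ and has a leaf for every class in $C$. Then

$$
V(d,I,C)=\min_{\text{splits}}\Big\{\lambda^L\|\hat{\mathbf a}\|_0+\min_{C'\subseteq C}\big[V(d+1,I',C')+V(d+1,I\setminus I',C\setminus C')\big]\Big\}. \tag{9}
$$

Here the outer minimum is over the splits kept on level $d$, $\hat{\mathbf a}$ is the coefficient vector of the split, and $I'$ is the part of $I$ that it sends to the left. At a leaf, $V(D+1,I,C)$ is the minimum of $\sum_{i\in I}w_{ik}$ over the labels $k$ with $C\subseteq\{k\}$, and it is $+\infty$ if there is no such label. At the root, $I$ contains all the samples and $C$ all the classes.

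We count arithmetic operations on real numbers. A draw from the threshold rule, whose law depends only on $\gamma$, is counted as $O(n+1)$ operations, with $n$ drawn first.

**Theorem 2.** *Let $\alpha\in[\kappa D/p,\infty]$. For every training set, with probability at least $0.86$, P-DEC returns a deterministic tree $\hat T$ of depth $D$ that uses at most $B$ features and satisfies*

$$
O(\hat T)\le(1+\varepsilon)\,\mathrm{OPT}_\alpha .
$$

*It performs $3^KN\,(2^D/\varepsilon)^{O(\kappa)}$ operations, where $\kappa=8\gamma^2$ for binary inputs and $\kappa=O(\gamma^6e^{4\gamma})$ for real inputs.*

*Proof.* Consider one trial, and let $\tilde T$ be the rounding of an optimal MRCT given by Theorem 1. The variable $O(\tilde T)$ is nonnegative, with mean at most $\mathrm{OPT}_\alpha$. By Markov's inequality,

$$
\mathbb P\big[O(\tilde T)\le(1+\varepsilon)\mathrm{OPT}_\alpha\big]\ge\frac\varepsilon{1+\varepsilon}\ge\frac\varepsilon2 .
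$$

Since the levels are independent,

$$
\mathbb P\Big[\sum_dn_d>B\Big]\le e^{-B/\kappa}\prod_d\mathbb E\,e^{n_d/\kappa}\le e^{D-B/\kappa}=\frac\varepsilon4 .
$$

Thus, with probability at least $\varepsilon/4$, the trial is completed and $\tilde T$ satisfies the required inequality. In that case, consider the iteration in which $\mathcal G$ is the set of features of $\tilde T$. Step 3 finds a tree whose misclassification cost plus local penalty is at most that of $\tilde T$. Its global penalty is at most $\lambda^G|\mathcal G|$, which is that of $\tilde T$. All the trials fail with probability at most $(1-\varepsilon/4)^{8/\varepsilon}\le e^{-2}<0.14$.

A completed trial examines at most $2^B$ sets $\mathcal G$. Let each recursive call compute (9) for all sets $C$ at once. A call on level $d$ makes at most $2^{n_d+1}$ further calls, so there are $O(2^{B+D})$ calls for each $\mathcal G$. Each split or leaf is processed in $3^KN(B+1)^{O(1)}$ operations. The total is $3^KN\,2^{O(B+D)}/\varepsilon$, as claimed. ∎

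For unit costs and no regularization, the choice $\varepsilon=1/(N+1)$ gives in polynomial time a deterministic tree with at most $\lceil\mathrm{OPT}\rceil$ training errors. The factor $3^K$ is due only to the requirement that every class label a leaf, and it becomes $K$ if that requirement is dropped.

The rule need not be sampled with high precision. All branch probabilities in (1) are at least $1/(1+e^{2\gamma})$, so an error $\zeta$ in (3) multiplies the expected misclassification cost by at most $(1+\zeta e^{2\gamma})^D$.

### 4.2. Comments on side constraints and testing error

In this subsection, $\lambda^L=\lambda^G=0$.

*Side constraints.* The extension of decomposition to cost-sensitivity and fairness constraints is raised in [7]. Let $L_1,\dots,L_q$ be expected misclassification costs with coefficients in $[0,1/N]$. Suppose that some MRCT satisfies $L_r\le h_r$ for all $r$, where $h_r\in[0,1]$. Minimum correct classification rates have this form, and so does any linear constraint on the class probabilities after shifting and scaling.

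For any probability vector $(\psi_r)$, P-DEC with accuracy $\varepsilon/2$ and cost $\sum_r\psi_rL_r$ finds a tree with $\sum_r\psi_r(L_r-h_r)\le\varepsilon/2$. Repetition makes its failure probability negligible. Choose the vectors $(\psi_r)$ by multiplicative weights, whose average regret after $s$ rounds is $O(\sqrt{\log(2q)/s})$ [20]. After $O(\varepsilon^{-2}\log(2q))$ rounds, the uniform mixture of the trees found satisfies $L_r\le h_r+\varepsilon$ for all $r$.

*Testing error.* Suppose that the samples are i.i.d. and that the costs $w_{y_ik}$ lie in $[0,1]$. Let $R^*$ be the least expected cost of an MRCT on the underlying distribution. Since Theorem 1 holds for every input, the proof of Theorem 2 applies to this expected cost. With probability at least $0.86$, the pools of some completed trial therefore generate a tree of expected cost at most $R^*+\varepsilon$.

The pools are independent of the data, and those of the completed trials generate at most $\lceil8/\varepsilon\rceil(K2^B)^{2^D}$ trees. By Hoeffding's inequality and a union bound,

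$$
N=O\big(2^D(B+\log K)/\varepsilon^2\big)
$$

samples suffice for the output to have expected cost at most $R^*+2\varepsilon$, with probability at least $3/4$. This sample size does not depend on $p$.

## 5. Lower bounds

All the lower bounds hold already for $D=1$, $K=2$, unit costs and no regularization. They refer to the Turing model, with rational inputs.

We use the labels $\pm1$. Giving a point an integer weight $\rho$ means including $|\rho|$ copies of it with label $\operatorname{sgn}\rho$. If $h(\mathbf x)\in[-1,1]$ is the expected label predicted by a tree, its cost is $\frac12(N-\sum_iy_ih(\mathbf x_i))$. We call $\sum_iy_ih(\mathbf x_i)$ its *gain*. A tree of cost at most $(1+\varepsilon)\mathrm{OPT}$ has gain at least that of the best MRCT minus $2\varepsilon N$.

Two of the reductions use the following construction. Given a graph with $n\ge4$ vertices and edge set $E$, and an integer $2\le k<n$, let

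$$
q(\mathbf c)=2k\sum_{\{i,j\}\in E}c_i^2c_j^2-(k-1)\Big(\sum_ic_i^2\Big)^2 .
$$

By the Motzkin–Straus theorem [21], the maximum of $2\sum_{\{i,j\}\in E}s_is_j$ over the unit simplex is $1-1/k^*$, where $k^*$ is the clique number. Hence $q\le0$ everywhere if there is no clique of size $k+1$. If $C$ is such a clique, then $q(\mathbf 1_C)=k+1$.

The absolute values of the coefficients of $q$ sum to at most $2n^3$. Replace each variable $c_i$ by the unit forward difference in coordinate $i$, and evaluate the resulting operator at the origin. This gives a functional $f\mapsto\sum_{\mathbf v\in\mathcal V}r_{\mathbf v}f(\mathbf v)$. The points $\mathbf v$ are nonnegative integer vectors with $\|\mathbf v\|_1\le4$, and the $r_{\mathbf v}$ are nonzero integers with $\sum|r_{\mathbf v}|\le R:=32n^3$.

Apply this functional to $f(\mathbf v)=g(c_0+\mathbf c\cdot\mathbf v)$, where $g$ is smooth. A monomial $c_{i_1}\cdots c_{i_4}$ contributes $c_{i_1}\cdots c_{i_4}\int_{[0,1]^4}g^{(4)}(c_0+\sum_ms_mc_{i_m})\,d\mathbf s$. Therefore

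$$
\Big|\sum_{\mathbf v}r_{\mathbf v}\,g(c_0+\mathbf c\cdot\mathbf v)-g^{(4)}(c_0)\,q(\mathbf c)\Big|\le8n^3\|g^{(5)}\|_\infty\|\mathbf c\|_\infty^5 . \tag{10}
$$

### 5.1. Randomized trees of the same steepness

The deterministic tree of Theorem 2 may be much better than every MRCT, so P-DEC does not compute the value $\mathrm{OPT}$. That task is hard for every fixed steepness. A related hardness result for a sigmoidal neuron with squared loss is proved in [22].

**Proposition 3.** *For every fixed rational $\gamma\ge1$ there is $c>0$ such that approximating $\mathrm{OPT}$ within a factor $1+N^{-c}$ is NP-hard. Hence so is finding an MRCT of steepness $\gamma$ whose cost is within this factor of $\mathrm{OPT}$.*

*Proof.* Let $p=n$ and $g(v)=\tanh(\gamma v/2)$. Exchanging the leaf labels amounts to negating $(\mathbf a,\mu)$. So the MRCTs are the functions $h(\mathbf x)=g(m+\mathbf a\cdot\mathbf x/n)$ with $m\in[-1,1]$ and $\mathbf a\in[-1,1]^n$.

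We have $\tanh^{(4)}=8\tanh\,(1-\tanh^2)(2-3\tanh^2)$, and $e^\gamma$ is transcendental. Thus $g^{(4)}(1)\ne0$. Let $\tau=1/(C_1n^2)$, where $C_1$ is a large integer depending only on $\gamma$. Give each point $\tau\mathbf v$ the weight $r_{\mathbf v}\operatorname{sgn}g^{(4)}(1)$. Give the origin an additional weight $M=\lceil\cosh^2(\gamma/2)\rceil R$.

The derivative of the gain with respect to $m$ is at least $Mg'(1)-Rg'(0)\ge0$. Hence the maximum is attained at $m=1$. Put $\Lambda=|g^{(4)}(1)|(\tau/n)^4$. By (10), if $C_1$ is large enough, the gain at $m=1$ differs from $Mg(1)+\Lambda q(\mathbf a)$ by at most $\Lambda/2$.

The maximum gain is therefore at least $Mg(1)+3\Lambda/2$ if there is a clique of size $k+1$, and at most $Mg(1)+\Lambda/2$ otherwise. Since $N=\Theta(n^3)$ and $1/\Lambda=O(n^{12})$, the result follows. ∎

### 5.2. Binary inputs

A *scheme with exponent $\chi$* is a randomized algorithm that takes a training set, an integer $\gamma$ and $\varepsilon$, and runs in time $(2Np/\varepsilon)^{\chi(\gamma)}$. With probability at least $2/3$, it returns a deterministic tree of cost at most $(1+\varepsilon)\mathrm{OPT}$.

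We assume the randomized Exponential Time Hypothesis (ETH). It implies that neither Clique nor Minimum Vertex Cover can be solved on $n$-vertex graphs in randomized time $2^{o(n)}$ [23]. The next result is the analogue, for logistic costs and binary inputs, of the margin lower bound in [10].

**Proposition 4.** *Under the randomized ETH, there is no scheme for binary inputs with exponent $o(\gamma^2/\log^3\gamma)$.*

*Proof.* Take a graph with $n$ vertices. Let $g_1,\dots,g_n$ be 4-wise independent uniform signs on a uniform probability space $\Omega$ of size $O(n^2)$, which can be built in polynomial time [24]. Put $\mathbf u_j=(1+g_j)/2\in\{0,1\}^\Omega$ and $\mathbf x_{ij}=(\mathbf u_i,\mathbf u_j)$, so that $p=2|\Omega|$. Give each $\mathbf x_{jj}$ the weight $-1$. For each edge $\{i,j\}$, give both $\mathbf x_{ij}$ and $\mathbf x_{ji}$ the weight $n+1$.

Let $C$ be a minimum vertex cover. For $X=\sum_js_jg_j$ we have $\mathbb E\,X^2=\|\mathbf s\|_2^2$ and $\mathbb E\,X^4\le3\|\mathbf s\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|\mathbf s\|_2/\sqrt3$. So the functional $X\mapsto(3n)^{-1/2}\sum_{j\in C}s_j$ has norm at most 1 on this subspace of $L^1(\Omega)$. By the Hahn–Banach theorem, there is $a\in[-1,1]^\Omega$ with

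$$
\mathbb E[ag_j]=\frac{\mathbb 1[j\in C]}{\sqrt{3n}}\qquad\text{for all }j .
$$

Use the coefficients $(a,a)$ and the intercept $\mu=\frac12\mathbb E\,a+1/(8\sqrt{3n})$. At $\mathbf x_{ij}$, the argument of $F_\gamma$ is

$$
\frac{2\cdot\mathbb 1[i\in C]+2\cdot\mathbb 1[j\in C]-1}{8\sqrt{3n}}.
$$

It has the correct sign at every training point except the $\mathbf x_{jj}$ with $j\in C$. For $\gamma=\lceil8\sqrt{3n}\ln(4N)\rceil$ we obtain $\mathrm{OPT}\le|C|+1/4$.

With $\varepsilon=1/(2n+1)$, a scheme returns a deterministic tree with at most $|C|\le n$ errors. This tree classifies all the edge points correctly. Now $\mathbf x_{ii}+\mathbf x_{jj}=\mathbf x_{ij}+\mathbf x_{ji}$, and both sides of a split are convex. So, for every edge $\{i,j\}$, at least one of $\mathbf x_{ii}$ and $\mathbf x_{jj}$ is misclassified. The errors therefore form a minimum vertex cover.

Since $\gamma=\Theta(\sqrt n\log n)$ and $Np/\varepsilon=n^{O(1)}$, an exponent $o(\gamma^2/\log^3\gamma)$ would give running time $2^{o(n)}$. ∎

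### 5.3. Real inputs

The exponential size in Proposition 2 reflects a real difference between the two kinds of inputs.

**Proposition 5.** *Under the randomized ETH, there is $c>0$ such that no scheme for inputs in $[0,1]^p$ has exponent $O(e^{c\gamma})$.*

*Proof.* Use the graph, the integer $k$ and the weights $r_{\mathbf v}$ of (10). Put $\delta=1/(16n^4)$, $M=4R/\delta$ and $H=|\mathcal V|R$. Let $p=2n$. The training points are

$$
(z,\dots,z,\mathbf v/4),\qquad \mathbf v\in\mathcal V,\quad z\in\{0,1/M,\dots,1\},
$$

where $z$ is repeated $n$ times. We write $h(z,\mathbf v)$ for the prediction at this point. The points with a given $\mathbf v$ form a *line*.

Let $f_{\mathbf v}(z)=R+r_{\mathbf v}z^4$, which is nonnegative on $[0,1]$, and define

$$
\Gamma(h)=\sum_{\mathbf v\in\mathcal V}\sum_{m=0}^{M-1}f_{\mathbf v}\Big(\frac mM\Big)\,\frac{h\big(\frac{m+1}M,\mathbf v\big)-h\big(\frac mM,\mathbf v\big)}2 .
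$$

The linear form $2M^4\Gamma$ has integer coefficients of polynomial size. We take these as weights, so that the gain is $2M^4\Gamma$ and $N=n^{O(1)}$.

Consider a deterministic tree. If $h$ is nonincreasing in $z$, then $\Gamma(h)\le0$. Otherwise there is an affine function $\ell(\mathbf v)=c_0+\mathbf c\cdot\mathbf v$ such that $h=1$ for $z>\ell(\mathbf v)$ and $h=-1$ for $z<\ell(\mathbf v)$. A line on which $h$ is constant contributes 0. If there is such a line, then

$$
\Gamma(h)\le(|\mathcal V|-1)R+\sum_{\mathbf v}|r_{\mathbf v}|\le H.
$$

If $h$ changes sign on every line, then line $\mathbf v$ contributes $f_{\mathbf v}(\ell(\mathbf v))$, up to an error of at most $4|r_{\mathbf v}|/M$. Applying (10) to $g(z)=z^4$, for which the right-hand side vanishes, we obtain

$$
\big|\Gamma(h)-H-24\,q(\mathbf c)\big|\le\delta. \tag{11}
$$

Thus, if there is no clique of size $k+1$, every deterministic tree satisfies $\Gamma\le H+\delta$.

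Suppose now that $C$ is a clique of size $k+1$. Take the MRCT with coefficient 1 on each copy of $z$, coefficient $-1$ on the coordinates of $C$, coefficient 0 elsewhere, and $\mu=1/4$. The argument of $F_\gamma$ is $\frac12(z-\ell(\mathbf v))$, where

$$
\ell(\mathbf v)=\frac12+\frac{\mathbf 1_C\cdot\mathbf v}{4n}\in\Big[\frac12,\frac34\Big].
$$

Its prediction is therefore $\mathbb E\operatorname{sgn}(z-\ell(\mathbf v)-X)$, where $\mathbb P[X<s]=F_\gamma(s/2)$. In particular, $\mathbb P[|X|\ge1/4]\le2e^{-\gamma/8}$.

When $|X|<1/4$, the function $\operatorname{sgn}(z-\ell(\mathbf v)-X)$ changes sign on every line. Since $24\,q(\mathbf 1_C/(4n))\ge3\delta$, inequality (11) shows that it has $\Gamma\ge H+2\delta$. For the other values of $X$ it has $\Gamma\ge0$. Hence the MRCT satisfies

$$
\Gamma\ge(1-2e^{-\gamma/8})(H+2\delta)\ge H+\tfrac32\delta
$$

for $\gamma=\lceil C_2\ln n\rceil$, where $C_2$ is a sufficiently large absolute constant.

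Run a scheme with $\varepsilon=\delta/(8N)$. If the clique exists, the output has $\Gamma>H+\delta$ with probability at least $2/3$. If it does not, no output has this property. With exponent $O(e^{c\gamma})$ and $c=1/(2C_2)$, this decides Clique in time $2^{O(\sqrt n\log n)}$, contradicting the hypothesis. ∎

## 6. Concluding remarks

For fixed steepness and number of classes, the global optimum of the sparse MRCT formulation is NP-hard to compute accurately, but it can be matched in polynomial time by a sparse deterministic tree of the same depth. The reason is that logistic splits can be rounded exactly, at no cost in local or global sparsity. Under the randomized ETH, the exponent must grow nearly quadratically in $\gamma$ for binary inputs and exponentially for real inputs, as it does in Theorem 2.

These are complexity results. For the value $\gamma=512$ used in [7], P-DEC is not a practical alternative to local methods. The guarantee refers to the training objective (2), that is, to the expected misclassification cost, and not to the error of the rule that predicts the most probable class.

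Two questions remain open. Our lower bounds use trees of depth one, so they do not exclude a running time $f(\gamma,\varepsilon)\,(Np2^D)^{O(1)}$ for a rapidly growing function $f$. Moreover, Proposition 3 needs inverse polynomial accuracy. It does not decide whether, for fixed $\varepsilon$, a nearly optimal MRCT of the same steepness can be found in time polynomial in the size of the tree.
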